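# Minimax-Optimal Policy Optimization for Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards in reinforcement learning may have a finite moment of order $1+p$, for some $p\in(0,1]$, and no higher moments. In this setting, with linear function approximation in arbitrary dimension, the robust natural actor-critic (NAC) of Cayci and Eryilmaz finds an $\varepsilon$-optimal policy from $\tilde O(\varepsilon^{-4-2/p})$ samples. We determine the optimal sample complexity. Let $\rho$ bound the parameter norm of the Q-functions, let $C$ be the concentrability coefficient, and let $\kappa\le C$ be the relative condition number of the features. For a fixed discount factor, the minimax sample complexity is
$$\tilde\Theta\Big(\rho^2\,\varepsilon^{-3-1/p}\,\min\big\{C,\ \kappa^{\frac{1+p}{2p}}\big\}\Big).$$
The term in $\kappa$ is attained by an NAC method whose temporal difference (TD) critic has small bias but constant variance. The term in $C$, which can be the smaller one only when $p<1$, is attained by a computationally inefficient form of policy iteration. Assuming the bipartite planted clique conjecture, we also identify a range of parameters where the term in $C$ is polynomially smaller and yet NAC is optimal among polynomial-time methods.

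## 1 Introduction

This paper studies how many samples policy optimization requires when rewards are heavy-tailed. Cayci and Eryilmaz [1] showed that dynamic gradient clipping makes TD learning and NAC converge under a moment condition of order $1+p$. Their NAC guarantee involves neither the number of states, nor the feature dimension, nor a minimum eigenvalue. It does require $\tilde O(\varepsilon^{-4-2/p})$ samples, which is $\varepsilon^{-14}$ at $p=1/5$, and it comes without a lower bound. This leaves a basic question open:

> *What is the true cost of heavy-tailed rewards in policy optimization with function approximation, and can an actor-critic method achieve it?*

We determine this cost up to logarithmic factors and a polynomial in the effective horizon. The answer involves two different measures of how well the data cover the states visited by an optimal policy. The following example shows why both appear.

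**Example 1 (Two sources of information).** Let $q=1+1/p$. A reward that equals $\pm m^{1-q}$ with probability $m^q$, and zero otherwise, has mean $\pm m$ and $(1+p)$-th moment one. Its sign stays hidden for about $m^{-q}$ observations.

Suppose that a decision matters in a rare state, which is sampled with probability $1/C$ and has mean reward $\pm\varepsilon$. Suppose also that a common state has the same feature vector scaled by $1/\sqrt\kappa$. Learning the sign takes $C\varepsilon^{-q}$ samples through the rare state, and $\kappa^{q/2}\varepsilon^{-q}$ samples through the common one. With finite variance we have $q=2$, so the common state is at least as useful whenever $\kappa\le C$. With infinite variance, either source can be the better one.

### 1.1 Applications

Both applications described in [1] combine heavy tails with uneven coverage. An algorithm portfolio may be trained mostly on routine problem instances and then deployed on a rare family. A wireless scheduler may be judged by its behavior in congested states that it seldom observes.

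### 1.2 Main contributions

- **NAC with the optimal rate.** A variant of NAC needs $\tilde O(\rho^2\kappa^{q/2}\varepsilon^{-3-1/p})$ samples, with high probability (Theorem 1). The result also holds in the sampling model of [1]. For $p=1$ it improves the dimension-free rate $\varepsilon^{-6}$ of [1, 2] to $\varepsilon^{-4}$.
- **Linear dependence on concentrability.** A critic that ignores small errors reduces the factor $C^{q}$ in the bound of [1] to $C$, for every $p$ (Theorem 2).
- **The minimax sample complexity.** No learner improves on the better of these two bounds (Theorem 3).
- **Optimality in polynomial time.** Under the bipartite planted clique conjecture, efficient learners must pay $\kappa^{q/2-o(1)}$ in a range where $C$ is much smaller (Theorem 4). This is our only conditional result.

### 1.3 Related Work

**Policy gradient methods.** The restart model and the performance difference lemma come from [3]. The relative condition number and the exponential-weights analysis of the natural policy gradient are taken from [2]. Rates of order $\varepsilon^{-2}$, such as [4, 5, 6], are for light-tailed rewards and depend on the number of states, the dimension, or the conditioning of the features. Lan [7] treats the bias and the variance of a critic separately. We use this idea with singular feature covariances and infinite variance. Our critic analysis builds on the TD drift inequality [8, 9] and on the decomposition of constant-step recursions in [10].

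**Heavy-tailed rewards.** Truncation estimators and the two-point rewards of Example 1 appear in [11]. Regret bounds are known for tabular MDPs [12], linear MDPs [13] and linear bandits [14], and [15] applies median-of-means to offline learning. Tajdini et al. [16] find the optimal $d$-dimensional regression rate without a variance, with error measured under the training distribution. None of these works determines the dimension-free complexity of control or its dependence on coverage.

**Regression under covariate shift.** Clipping makes a realizable problem slightly misspecified. Amortila, Cao and Krishnamurthy [17] showed, for finite classes and bounded labels, that ignoring small disagreements prevents covariate shift from amplifying misspecification. Our second critic uses their idea in an online form. It also uses defensive forecasting [18], Gaussian PAC-Bayes comparators [19], and data collection under the learner's own policy [20].

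**Computational lower bounds.** Statistical-computational gaps are known for linear optimal value functions with bounded rewards [21], and [22] gives evidence of barriers caused by heavy-tailed covariates. Our reduction uses subsampling as in [23] and a rejection kernel as in [24], and it starts from a conjecture stated in [25].

### 1.4 Notation

Throughout, $q=1+1/p$ and $H=1/(1-\gamma)$. For a distribution $\mu$, we write $\mu(f)$ for the mean of $f$ and $\|f\|_\mu^2=\mu(f^2)$. We set $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $\mathrm{clip}_b(z)=\max\{-b,\min\{z,b\}\}$. Implicit constants may depend on $p$, and tildes hide logarithmic factors. We repeatedly use that $\mathbb E|R|^{1+p}\le1$ implies
$$|\mathbb E\,\mathrm{clip}_b(R)-\mathbb ER|\le b^{-p},\qquad \mathbb E\,\mathrm{clip}_b(R)^2\le b^{1-p}.\tag{1}$$

## 2 Low-Bias Natural Actor-Critic under Heavy Tails

### 2.1 Policy Optimization Problem

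Consider an MDP with a finite but arbitrarily large state space $\mathbb S$, a finite action space $\mathbb A$, and discount factor $\gamma\in[0,1)$. Let $\mathbb X=\mathbb S\times\mathbb A$. A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$ and induces a transition kernel $P^\pi$ on $\mathbb X$. Features satisfy $\|\Phi(x)\|_2\le1$, and $f_\Theta=\langle\Theta,\Phi(\cdot)\rangle$. Their dimension is arbitrary.

**Objective.** Let $\pi^\star$ be an optimal policy and $\lambda$ an initial distribution. The error of a policy is $\Delta(\pi)=V^{\pi^\star}(\lambda)-V^\pi(\lambda)$. Let $\mathsf d^\star$ be the normalized discounted state occupancy of $\pi^\star$ started from $\lambda$. As in [1], the learner neither knows nor samples $\lambda$.

**Sampling.** One sample is either a *restart* or a *step*. A restart draws $(s,a)$ from a fixed distribution $\nu$ and moves the system to $s$. A step plays any action and returns the reward and the next state. Remarks 1 and 3 treat sampling without restarts.

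**Assumption 1 (Heavy-tailed reward).** $\mathbb E[|R|^{1+p}\mid X=x]\le1$ for all $x\in\mathbb X$.

In particular, $|Q^\pi|\le H$. A general moment bound $u_0$ is handled by rescaling, which multiplies the sample complexities by $u_0^{1/p}$.

**Assumption 2 (Realizability).** For each stationary $\pi$, we have $Q^\pi=f_{\Theta^\pi}$ with $\|\Theta^\pi\|_2\le\rho$.

**Assumption 3 (Coverage).** For all $s,a$ and $\Theta$,
$$\text{(a)}\ \ \mathsf d^\star(s)\le C\,\nu(s,a),\qquad\text{(b)}\ \ \sum_s\mathsf d^\star(s)\max_af_\Theta(s,a)^2\le\kappa\,\|f_\Theta\|_\nu^2 .$$

Condition (a) implies $|\mathbb A|\le C$, and it implies (b) with $\kappa=C$. We write $\mathcal M(\rho,\kappa,C)$ for the class of instances that satisfy Assumptions 1–3. The learner knows $\Phi,p,\gamma,\rho,\kappa$ and $C$.

### 2.2 Low-Bias NAC Algorithm

The method differs from Robust NAC [1] in three ways. It clips rewards rather than semi-gradients and does not project, so the critic recursion is affine. It uses a large step size, so the critic forgets its initialization quickly but remains noisy. Finally, it clips the actor increments.

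**Algorithm 1 (Low-bias NAC).** Let $\pi_1$ be uniform. For $k=1,\dots,K$:

1. Draw $T$ independent transitions $(X_t,R_t,X_t')$ with $X_t\sim\mu_k$ and $X_t'\sim P^{\pi_k}(X_t,\cdot)$.
2. Starting from $\Theta_1=0$, compute
$$\Theta_{t+1}=\Theta_t+\eta\big(\mathrm{clip}_b(R_t)+\gamma f_{\Theta_t}(X_t')-f_{\Theta_t}(X_t)\big)\Phi(X_t).$$
3. Set $\hat Q_k=\frac1T\sum_{t=1}^Tf_{\Theta_t}$ and $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\mathrm{clip}_{1/3}(\alpha\hat Q_k(s,a))\big)$.

We require that, for some $\bar\kappa\ge1$, the sampling distributions satisfy
$$\gamma\mu_kP^{\pi_k}\le\mu_k,\qquad \|f_\Theta\|^2_{\mathsf d^\star\otimes\pi}\le\bar\kappa\|f_\Theta\|_{\mu_k}^2\quad\text{for all }\Theta\text{ and }\pi\in\{\pi^\star,\pi_k\}.\tag{2}$$
With restarts we take $\mu_k=(1-\gamma)\sum_{j\ge0}\gamma^j\nu(P^{\pi_k})^j$. It is sampled by restarting and running for a *geometric time*, meaning $j\ge0$ steps with probability $(1-\gamma)\gamma^j$. Since $\mu_k=\nu/H+\gamma\mu_kP^{\pi_k}$, Assumption 3(b) gives (2) with $\bar\kappa=H\kappa$.

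### 2.3 Finite-Time Bounds for Low-Bias NAC

**Lemma 1 (Bias and noise of the critic).** Let Assumptions 1 and 2 hold, and fix $\pi$ and $\mu$ with $\gamma\mu P^\pi\le\mu$. Let $\eta\le1/(32H)$ and $v=2b^{1-p}+2H^2$. The critic output can be written as $\hat Q=Q^\pi+f_U+f_N$ for random vectors $U,N$ such that
$$\mathbb E\|f_U\|_\mu^2\le\frac{2H\rho^2}{\eta T}+10H^2b^{-2p},$$
and, for **every** $x\in\mathbb X$,
$$\mathbb Ef_N(x)=0,\qquad\mathbb Ef_N(x)^2\le2H\eta v.$$

**Theorem 1 (High-probability bound for low-bias NAC).** Let Assumptions 1 and 2 and condition (2) hold. For $0<\varepsilon\le\min\{1,\rho\}$ and $\delta\in(0,1/2)$, choose
$$b=\Big(\frac{36H^2\sqrt{\bar\kappa}}{\varepsilon}\Big)^{1/p},\qquad\eta=\frac H{16v},\qquad\alpha=\frac\varepsilon{104H^3},$$
$$T=\Big\lceil\frac{4096H^2v\bar\kappa\rho^2}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{208H^4\log(|\mathbb A|/\delta)}{\varepsilon^2}\Big\rceil.$$
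Then $\frac1K\sum_{k=1}^K\Delta(\pi_k)\le\varepsilon$ with probability at least $1-\delta$, and
$$KT=O\big(H^{2q+4}\rho^2\bar\kappa^{q/2}\varepsilon^{-q-2}\log(|\mathbb A|/\delta)\big).$$

*Proof sketch.* The actor adds up about $\varepsilon^{-2}$ critic outputs, so centered noise of constant size averages out. The noise bound in Lemma 1 is pointwise and therefore needs no change of measure. Only the bias $f_U$ must be of order $\varepsilon/\sqrt{\bar\kappa}$, and its transient part decays as $1/(\eta T)$ in squared norm. Appendix A gives the full proof.

**Remark 1 (On-policy sampling).** In [1], $\mu_k$ is the stationary distribution of $\pi_k$, and the iterates are assumed to satisfy $\mathsf d^\star\otimes\pi^\star\le C_{\rm conc}\,\mu_k$. Summing over actions shows that also $\mathsf d^\star\otimes\pi_k\le C_{\rm conc}\,\mu_k$. Under the same assumption on our iterates, (2) holds with $\bar\kappa=C_{\rm conc}$. For fixed $\gamma$, Theorem 1 then uses $\tilde O(\rho^2C_{\rm conc}^{q/2}\varepsilon^{-q-2})$ samples. The bound of [1, Theorem 4] requires at least order $\rho^{q+2}C_{\rm conc}^q\varepsilon^{-2q-2}$.

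**Remark 2 (Log-linear policies).** Without the clip in step 3, the policies are log-linear, as in [1]. With restarts, this version achieves error $\varepsilon$ in expectation using $|\mathbb A|$ times as many samples (Appendix A).

## 3 Dead-Zone Policy Iteration under Heavy Tails

Algorithm 1 keeps the clipping bias below $\varepsilon/\sqrt\kappa$, because a linear fit can concentrate this bias on the states that matter. We now construct a critic that tolerates a clipping bias of order $\varepsilon$.

### 3.1 Dead-Zone Policy Iteration Algorithm

Fix a tolerance $\epsilon\in(0,1]$ and a number of rounds $T$. Let $b=\epsilon^{-1/p}$ and $\bar f_\Theta=\mathrm{clip}_1(f_\Theta)$, and define
$$\phi(z)=\mathrm{sgn}(z)\min\{(|z|/\epsilon-3)_+,\,1\}.$$
The critic maintains a measure $w_t$ on parameters, starting from $w_1=\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=\epsilon^2/(2\log4T)$. Its prediction $g_t(x)$ is the smallest $y\in[-1,1]$ with
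$$\int\phi(\bar f_\Theta(x)-y)\,w_t(d\Theta)=0.\tag{3}$$
A root exists because the integral is continuous in $y$, nonnegative at $-1$ and nonpositive at $1$. After observing $(X_t,R_t)$, the critic sets $w_{t+1}(d\Theta)=(1+Z_t(\Theta))\,w_t(d\Theta)$, where
$$Z_t(\Theta)=\frac1{20b}\,\phi\big(\bar f_\Theta(X_t)-g_t(X_t)\big)\big(\mathrm{clip}_b(R_t)-g_t(X_t)\big).$$

For policies $\pi,\pi'$, define a distribution $D_{\pi,\pi'}$ on $\mathbb X$ as follows. Draw $X_0\sim\nu$ and a geometric time $j$. If $j=0$, return $X_0$. Otherwise follow $\pi'$ from $X_0$ to the state $S_j$, and return $S_j$ with an action drawn from $\frac12(\pi+\pi')$.

**Algorithm 2 (Dead-zone policy iteration).** Let $\pi_1$ be uniform. For $k=1,\dots,K$, initialize a new critic and repeat the following for $t=1,\dots,T$:

1. Let $\pi_{k,t}$ be greedy with respect to $g_t$, and draw $X_t\sim D_{\pi_k,\pi_{k,t}}$.
2. Follow $\pi_k$ from $X_t$ for an independent geometric time. Let $R_t$ be the reward of the state-action pair reached.
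3. Update the critic with $(X_t,R_t)$.

Then set $\pi_{k+1}=\pi_{k,t}$ for a uniformly random $t\le T$.

The measures $w_t$ need not be log-concave, and we do not claim that (3) can be solved efficiently.

### 3.2 Finite-Time Bounds for Dead-Zone Policy Iteration

**Lemma 2 (Large errors of the dead-zone critic).** Suppose that, given the past and $X_t$, the reward $R_t$ has $(1+p)$-th moment at most one and mean $f_{\Theta^\star}(X_t)$, where $\|\Theta^\star\|_2\le\rho$. The points $X_t$ may be chosen adaptively. Then
$$\sum_{t=1}^T\mathbb E\big(|g_t(X_t)-f_{\Theta^\star}(X_t)|-5\epsilon\big)_+\le160\,\epsilon^{1-q}\big(1+\rho^2\epsilon^{-2}\log4T\big).$$

**Theorem 2 (Expected error of dead-zone policy iteration).** Let Assumptions 1, 2 and 3(a) hold, and let $0<\varepsilon\le\min\{1,\rho\}$. Choose $\epsilon=\varepsilon/(30H^3)$, $K=\lceil H\log(6H/\varepsilon)\rceil$, and the least positive integer $T$ with
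$$T\ge32\,CK\epsilon^{-q}(1+\rho^2\epsilon^{-2}\log4T).$$
Then $\mathbb E\Delta(\pi_{K+1})\le\varepsilon$ and $KT=\tilde O(H^{3q+8}\rho^2C\varepsilon^{-q-2})$.

Both results are proved in Appendix B.

## 4 Optimal Sample Complexity under Heavy Tails

### 4.1 Minimax Bounds

Let $n^\star(\varepsilon)$ be the least $n$ for which some learner, using at most $n$ samples, returns a policy with $\mathbb E\Delta(\hat\pi)\le\varepsilon$ on every instance in $\mathcal M(\rho,\kappa,C)$. Our main result is the following.

**Theorem 3 (Minimax sample complexity).** Let $p\in(0,1]$, $\kappa,C\ge2$, $\varepsilon\le1/4$ and $\rho\ge8H\varepsilon$. Define
$$\mathfrak N=\rho^2\varepsilon^{-3-1/p}\min\big\{C,\kappa^{\frac{1+p}{2p}}\big\}.$$
Then $n^\star(\varepsilon)=\Omega(\mathfrak N)$ and $n^\star(\varepsilon)=\tilde O(H^{3q+9}\,\mathfrak N)$.

The lower bound combines about $\rho^2/\varepsilon^2$ copies of Example 1. The proof is in Appendix C.

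**Remark 3 (A single trajectory).** Suppose that the uniform policy mixes geometrically at a known rate, and let $\nu$ be its stationary distribution. Running this policy for $O(\log(nH/\varepsilon))$ mixing times simulates a restart up to total variation $\varepsilon/(nH)$. Both upper bounds therefore hold on one trajectory, at this multiplicative cost. For deterministic $\pi^\star$, Assumption 3(a) is then the concentrability assumption of [1] for the first iterate alone. Our lower-bound instances mix in one step under every policy, so the lower bounds also hold for single-trajectory and stationary on-policy sampling.

### 4.2 Bounds for Polynomial-Time Learners

A learner is *polynomial-time* if its running time is polynomial in $n$, $|\mathbb A|$ and the feature dimension, and if actions can be drawn from its output policy within such a time. Algorithm 1 qualifies. We use the following hardness assumption.

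**Conjecture 1 (Bipartite planted clique [25, Conjecture 2.3]).** Let $N$ and $M$ be polynomially related, with $k_1=o(\sqrt N)$ and $k_2=o(\sqrt M)$. No polynomial-time test distinguishes, with vanishing error probabilities, a uniform matrix in $\{\pm1\}^{N\times M}$ from one in which a uniformly random $k_1\times k_2$ submatrix has been set to $+1$.

**Theorem 4 (Optimality of low-bias NAC in polynomial time).** Assume Conjecture 1, and fix $p,\iota\in(0,1)$ and $\gamma\in[0,1)$. Let $\varepsilon\le1/8$ and $\rho\ge\varepsilon\sqrt\kappa$ be efficiently computable functions of the integer $\kappa$, with $\rho$ and $1/\varepsilon$ polynomially bounded in $\kappa$. Suppose that
$$C\ge C_0:=\kappa^{(q+2)/4}\varepsilon^{-q/2}.$$
Then no polynomial-time learner using
$$n\le\rho^2\varepsilon^{-q-2}\kappa^{q/2-\iota}$$
samples achieves $\mathbb E\Delta(\hat\pi)\le\varepsilon$ throughout $\mathcal M(\rho,\kappa,C)$ for all large $\kappa$.

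*Proof sketch.* Rows of the matrix become states, and the planted rows are the states that matter. Ordinary rewards are informative only on planted rows. To make the mean reward linear everywhere, we add rare outliers whose distribution depends on the planted columns. One planted row, which can be guessed, suffices to simulate all the outliers that the learner sees. A good policy then recognizes a second planted row. Appendix D gives the full proof.

**Remark 4 (Size of the gap).** For fixed $\varepsilon$, the range $C_0\le C\ll\kappa^{q/2}$ is nonempty for every $p<1$. For example, take $p=1/5$ and $C=C_0\asymp\kappa^2$. The minimax complexity is $\tilde\Theta(\rho^2\kappa^2)$, whereas the polynomial-time complexity is $\rho^2\kappa^{3\pm o(1)}$. For $p=1$, Algorithm 1 is minimax optimal and there is no gap.

## 5 Conclusion

For dimension-free policy optimization with heavy-tailed rewards, the optimal exponent of $1/\varepsilon$ is $3+1/p$, and an actor-critic method attains it. The cost of incomplete coverage is $\min\{C,\kappa^{q/2}\}$.

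Three questions remain. Our upper and lower bounds do not match in the horizon $H$. Both algorithms need to know $p$. Finally, for $C<C_0$ we do not determine the exact polynomial-time dependence on coverage.

## A Proofs for Low-Bias NAC

**Proof of Lemma 1.** Since $\gamma\mu P^\pi\le\mu$, every function $f$ satisfies $\mathbb E[\gamma^2f(X')^2]\le\gamma\|f\|_\mu^2$. Cauchy–Schwarz and $1-\sqrt\gamma\ge1/(2H)$ give
$$\mathbb E\big[f(X)(f(X)-\gamma f(X'))\big]\ge\frac{\|f\|_\mu^2}{2H},\qquad\mathbb E\big(f(X)-\gamma f(X')\big)^2\le4\|f\|_\mu^2.\tag{4}$$
By the Bellman equation and (1), we can write
$$\mathrm{clip}_b(R_t)+\gamma Q^\pi(X_t')-Q^\pi(X_t)=m(X_t)+\xi_t,$$
where $|m|\le b^{-p}$, $\mathbb E[\xi_t|X_t]=0$ and $\mathbb E[\xi_t^2|X_t]\le v$.

Let $A_t=\Phi(X_t)(\Phi(X_t)-\gamma\Phi(X_t'))^\top$. Then $\Theta_t-\Theta^\pi=U_t+N_t$, where $U_1=-\Theta^\pi$, $N_1=0$ and
$$U_{t+1}=(I-\eta A_t)U_t+\eta m(X_t)\Phi(X_t),\qquad N_{t+1}=(I-\eta A_t)N_t+\eta\xi_t\Phi(X_t).$$
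Let $U$ and $N$ be the averages of these sequences over $t\le T$.

*Bias.* Put $u_t=\|f_{U_t}\|_\mu$. By (4),
$$\mathbb E\big[\|U_{t+1}\|^2\,\big|\,U_t\big]\le\|U_t\|^2-\frac\eta Hu_t^2+2\eta b^{-p}u_t+\eta^2(8u_t^2+2b^{-2p}).$$
We have $2b^{-p}u_t\le u_t^2/(4H)+4Hb^{-2p}$ and $\eta\le1/(32H)$. The right side is therefore at most
$$\|U_t\|^2-\frac\eta{2H}u_t^2+5\eta Hb^{-2p}.$$
Telescoping and Jensen's inequality give the bound on $f_U$.

*Noise.* Fix $t$ and $x$. Define $z_t=\Phi(x)$ and, backwards in time, $z_{j-1}=(I-\eta A_j)^\top z_j$. Then
$$f_{N_{t+1}}(x)=\eta\sum_{j=1}^t\xi_jf_{z_j}(X_j).$$
The vector $z_j$ depends only on the transitions after time $j$. Given those transitions and $X_j$, the $j$-th summand has mean zero and all later summands are determined. The summands are thus centered and orthogonal, so
$$\mathbb Ef_{N_{t+1}}(x)^2\le\eta^2v\sum_j\mathbb E\|f_{z_j}\|_\mu^2.$$
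Since $\|A_j^\top z\|\le2|f_z(X_j)|$, inequality (4) yields
$$\mathbb E\|z_{j-1}\|^2\le\mathbb E\|z_j\|^2-\Big(\frac\eta H-4\eta^2\Big)\mathbb E\|f_{z_j}\|_\mu^2.$$
Summing over $j$ gives $\sum_j\mathbb E\|f_{z_j}\|_\mu^2\le2H/\eta$. Hence $\mathbb Ef_{N_{t+1}}(x)^2\le2H\eta v$. Jensen's inequality extends this bound to the average. ∎

**Proof of Theorem 1.** Let $\mathbb E_k$ denote expectation given the first $k-1$ iterations. Write $\sigma^\star=\mathsf d^\star\otimes\pi^\star$ and $\sigma_k=\mathsf d^\star\otimes\pi_k$. Since $v\ge2H^2$, Lemma 1 applies. Together with (2), it gives, for $\sigma\in\{\sigma^\star,\sigma_k\}$,
$$\mathbb E_k\|f_U\|_\sigma^2\le\Big(\frac\varepsilon{8H}\Big)^2,\qquad\mathbb E_k\|f_N\|_\sigma^2\le\frac{H^2}8,\qquad\mathbb E_k\|\hat Q_k\|_\sigma^2\le3H^2.\tag{5}$$
The last bound follows from the first two by the triangle inequality. The performance difference lemma [3] states that $\sigma^\star(Q^{\pi_k})-\sigma_k(Q^{\pi_k})=\Delta(\pi_k)/H$. As $f_N$ is centered,
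$$\mathbb E_k\big[\sigma^\star(\hat Q_k)-\sigma_k(\hat Q_k)\big]\ge\frac{\Delta(\pi_k)-\varepsilon/4}H.\tag{6}$$

Let $h_k=\mathrm{clip}_{1/3}(\alpha\hat Q_k)$. At each state, telescoping $\mathrm{KL}(\pi^\star(\cdot|s)\,\|\,\pi_k(\cdot|s))$ gives
$$\sum_{k=1}^K\Big[h_k(s,\pi^\star)-\log\sum_a\pi_k(a|s)e^{h_k(s,a)}\Big]\le\log|\mathbb A|.\tag{7}$$
Define $Y_k=\sigma^\star(h_k)-\sigma_k(h_k+h_k^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, inequality (7) implies $\sum_kY_k\le\log|\mathbb A|$.

We have $|z-\mathrm{clip}_{1/3}(z)|\le z^2$ for all $z$, and $|Y_k|\le\sigma^\star(|h_k|)+\frac43\sigma_k(|h_k|)\le1$. So (5) and (6) give
$$\mathbb E_kY_k\ge\frac\alpha H\Big(\Delta(\pi_k)-\frac\varepsilon4\Big)-9\alpha^2H^2,\qquad\mathbb E_kY_k^2\le17\alpha^2H^2.$$
Moreover, $\mathbb E_ke^{-Y_k}\le\exp(-\mathbb E_kY_k+\mathbb E_kY_k^2)$. Hence $\exp\sum_k(\mathbb E_kY_k-\mathbb E_kY_k^2-Y_k)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
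$$\sum_k(\mathbb E_kY_k-\mathbb E_kY_k^2)\le\log(|\mathbb A|/\delta).$$
On this event,
$$\frac1K\sum_k\Delta(\pi_k)\le\frac{H\log(|\mathbb A|/\delta)}{\alpha K}+\frac\varepsilon4+26\alpha H^3\le\varepsilon.$$
The bound on $KT$ follows from $v\le4H^2(36H^2\sqrt{\bar\kappa}/\varepsilon)^{q-2}$. ∎

**Proof of Remark 2.** Inequality (7) also holds with $h_k=\alpha\hat Q_k$. By Hoeffding's lemma, its logarithmic term is at most $h_k(s,\pi_k)+\frac12\max_ah_k(s,a)^2$. Assumption 3(b) and Lemma 1 give $\mathbb E_k\,\mathsf d^\star(\max_a\hat Q_k^2)\le7|\mathbb A|H^2$. Take expectations in (7) and apply (6), with $\alpha$ divided by $|\mathbb A|$ and $K$ multiplied by $|\mathbb A|$. ∎

## B Proofs for Dead-Zone Policy Iteration

**Proof of Lemma 2.** We have $|Z_t|\le1/10$, and (3) gives $\int Z_t\,dw_t=0$. Every $w_t$ is therefore a probability measure. Let $\varrho=\mathcal N(\Theta^\star,\varsigma^2I)$. Since $\mathrm{KL}(\varrho\|w_{T+1})\ge0$,
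$$\sum_{t=1}^T\int\log(1+Z_t)\,d\varrho\le\mathrm{KL}(\varrho\|w_1)\le\rho^2\epsilon^{-2}\log4T.\tag{8}$$

Condition on the past and on $X_t$. Let $e=f_{\Theta^\star}(X_t)-g_t(X_t)$, so that $|e|\le2$. Call $\Theta$ *good* if $|\bar f_\Theta(X_t)-f_{\Theta^\star}(X_t)|\le\epsilon$. Since $|f_{\Theta^\star}(X_t)|\le1$, the Gaussian tail bound shows that the other parameters have $\varrho$-measure at most $1/(2T)$.

Fix a good $\Theta$, and abbreviate $\phi=\phi(\bar f_\Theta(X_t)-g_t(X_t))$ and $Y=\mathrm{clip}_b(R_t)-g_t(X_t)$. If $\phi\ne0$, then $|e|\ge2\epsilon$ and $e$ has the sign of $\phi$. In that case (1) gives
$$\phi\,\mathbb EY\ge\tfrac12|\phi||e|,\qquad\mathbb EY^2\le b\epsilon+\tfrac94e^2\le5b|e|.$$
Also, $|\phi|=1$ whenever $|e|\ge5\epsilon$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain for every good $\Theta$
$$\mathbb E\log(1+Z_t(\Theta))\ge\frac{|\phi||e|}{40b}-\frac{|\phi||e|}{80b}\ge\frac{(|e|-5\epsilon)_+}{80b}.$$
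For the other parameters we use $\log(1+Z_t)\ge-1$. The $t$-th term of (8) thus has conditional mean at least $(|e|-5\epsilon)_+/(160b)-1/(2T)$. Summing over $t$ and using $b=\epsilon^{1-q}$ proves the lemma. ∎

**Lemma 3 (One improvement step).** Let $\pi'$ be greedy with respect to $g$, and let $\psi=(|g-Q^\pi/H|-5\epsilon)_+$. Let $P^\star$ be the state transition kernel of $\pi^\star$. Under Assumption 3(a), there is a function $\mathcal E\ge0$ on $\mathbb S$ with $\mathsf d^\star(\mathcal E)\le2HC\,D_{\pi,\pi'}(\psi)$ and
$$V^{\pi^\star}-V^{\pi'}\le\gamma P^\star(V^{\pi^\star}-V^\pi)+10H^2\epsilon+H\mathcal E.$$

*Proof.* Since $\pi'$ is greedy, every policy $\pi''$ satisfies
$$Q^\pi(s,\pi'')-Q^\pi(s,\pi')\le H\big[10\epsilon+\psi(s,\pi'')+\psi(s,\pi')\big].\tag{9}$$
Define $G(x)=\mathbb E^{\pi'}\big[\sum_{j\ge1}\gamma^j(\psi(S_j,\pi)+\psi(S_j,\pi'))\mid X_0=x\big]$. The performance difference identity and (9) with $\pi''=\pi$ give
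$$Q^\pi(x)-Q^{\pi'}(x)=\mathbb E^{\pi'}\sum_{j\ge1}\gamma^j\big[Q^\pi(S_j,\pi)-Q^\pi(S_j,\pi')\big]\le H\big[10(H-1)\epsilon+G(x)\big].\tag{10}$$
Now write $V^{\pi^\star}(s)-V^{\pi'}(s)$ as
$$(Q^{\pi^\star}-Q^\pi)(s,\pi^\star)+\big[Q^\pi(s,\pi^\star)-Q^\pi(s,\pi')\big]+(Q^\pi-Q^{\pi'})(s,\pi').$$
The first term equals $\gamma P^\star(V^{\pi^\star}-V^\pi)(s)$. Bounding the others by (9) and (10) gives the stated inequality with
$$\mathcal E(s)=\psi(s,\pi^\star)+\psi(s,\pi')+G(s,\pi').$$
Assumption 3(a) gives $\mathsf d^\star(\mathcal E)\le C(2\nu(\psi)+\nu(G))$. By construction, $H\,D_{\pi,\pi'}(\psi)=\nu(\psi)+\nu(G)/2$, which completes the proof. ∎

**Proof of Theorem 2.** In iteration $k$, the reward $R_t$ has conditional mean $Q^{\pi_k}(X_t)/H$ and $(1+p)$-th moment at most one. Let $\mathcal E_k$ be the function of Lemma 3 for the step from $\pi_k$ to $\pi_{k+1}$. Recall that $X_t\sim D_{\pi_k,\pi_{k,t}}$ and that the selected $t$ is uniform. Lemma 2 and the choice of $T$ therefore give
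$$\mathbb E\,\mathsf d^\star(\mathcal E_k)\le2HC\cdot\frac{5\epsilon}{CK}=\frac{10H\epsilon}K.$$
Iterate Lemma 3, and use $\gamma^j\lambda(P^\star)^j\le H\mathsf d^\star$ for every $j\ge0$. This yields
$$\mathbb E\Delta(\pi_{K+1})\le2H\gamma^K+10H^3\epsilon+H^2\sum_k\mathbb E\,\mathsf d^\star(\mathcal E_k)\le\frac\varepsilon3+20H^3\epsilon=\varepsilon.\qquad∎$$

## C Proofs for the Minimax Bounds

Both lower bounds use the following construction. Let $(s,W)$ be a random pair with $s\sim\nu_0$, such that
$$\mathbb E[W|s]=r(s)=\langle\vartheta,\varphi(s)\rangle,\qquad\|\varphi(s)\|\le1,\qquad\mathbb E[|W|^{1+p}|s]\le1.$$
Define an MDP with actions $a\in\{\pm1\}$ and reward $aW$, in which each next state is drawn independently from $\nu_0$. Let $\nu=\nu_0\otimes\mathrm{Unif}\{\pm1\}$ and $\Phi(s,a)=(a\varphi(s),1)/\sqrt2$.

**Lemma 4 (From regression to control).** Let $\kappa,C\ge2$. This MDP belongs to $\mathcal M(\rho,\kappa,C)$ if
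$$\lambda\le\tfrac C2\nu_0,\qquad\lambda(\varphi\varphi^\top)\preceq\tfrac\kappa2\,\nu_0(\varphi\varphi^\top),\qquad2\|\vartheta\|^2+2H^2\|r\|_\infty^2\le\rho^2.$$
Any $n$ samples from it can be simulated from $n$ independent copies of $(s,W)$. Every policy satisfies
$$\Delta(\pi)\ge\mathbb E_{s\sim\lambda,\,a\sim\pi(\cdot|s)}\big[|r(s)|-a\,r(s)\big].$$

*Proof.* We have $Q^\pi(s,a)=ar(s)+\gamma V^\pi(\nu_0)$ and $|V^\pi|\le H\|r\|_\infty$. This gives Assumption 2 and the bound on $\Delta$.

Next, $\mathsf d^\star=(1-\gamma)\lambda+\gamma\nu_0$, which gives Assumption 3(a). For $\Theta=(\theta,\theta_0)$, let $F(s)=\langle\theta,\varphi(s)\rangle^2+\theta_0^2$. Then $\max_af_\Theta(s,a)^2\le F(s)$, $\mathsf d^\star(F)\le\frac\kappa2\nu_0(F)$ and $\|f_\Theta\|_\nu^2=\nu_0(F)/2$. This gives Assumption 3(b).

For the simulation, each restart or step consumes one new pair. Its first component becomes the current state, and its second component is stored until the learner acts. ∎

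**Proof of Theorem 3.** *Lower bound.* Let $D=\lfloor\rho^2/(64\varepsilon^2)\rfloor\ge1$. For each $i\le D$, create two states:

- a rare state with $\varphi=e_i$ and $\nu_0$-mass $2/(CD)$;
- a common state with $\varphi=\sqrt{2/\kappa}\,e_i$ and $\nu_0$-mass $(1-2/C)/D$.

Let $\lambda$ be uniform on the rare states, and let $\vartheta=4\varepsilon\sigma$ with $\sigma$ uniform on $\{\pm1\}^D$. At a state with index $i$, put $m=4\varepsilon\|\varphi\|$. Let $W=\sigma_im^{1-q}$ with probability $m^q$, and $W=0$ otherwise.

Here $\lambda(\varphi\varphi^\top)=I/D$ and $\nu_0(\varphi\varphi^\top)\succeq2I/(\kappa D)$. Also $32D\varepsilon^2+32H^2\varepsilon^2\le\rho^2$, so Lemma 4 applies.

A pair has index $i$ and $W\ne0$ with probability at most
$$\chi=\frac{(4\varepsilon)^q}D\Big(\frac2C+\Big(\frac2\kappa\Big)^{q/2}\Big).$$
With probability at least $1-n\chi$, none of the $n$ pairs is of this kind. In that case $\sigma_i$ is uniform given the data, and the expected loss at rare state $i$ is $4\varepsilon$. Hence $\mathbb E\Delta(\hat\pi)\ge4\varepsilon(1-n\chi)$ on average over $\sigma$. An error of at most $\varepsilon$ forces $n\ge3/(4\chi)=\Omega(\mathfrak N)$.

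*Upper bound.* If $\kappa^{q/2}\le C$, run Algorithm 1 with $\bar\kappa=H\kappa$, accuracy $\varepsilon/3$ and $\delta=\varepsilon/(6H)$, and return a uniformly random iterate. Otherwise run Algorithm 2 with accuracy $\varepsilon/3$. Since $\Delta\le2H$, the expected error is at most $2\varepsilon/3$ in both cases.

The number of samples is stochastically dominated by a sum of $2KT$ independent geometric variables on $\{1,2,\dots\}$ with mean $H$. By the Chernoff bound, it exceeds $\lceil4HKT\rceil$ with probability at most $e^{-KT/2}$. Stopping at this budget adds at most $2He^{-KT/2}\le\varepsilon/3$ to the error. Theorems 1 and 2, with $|\mathbb A|\le C$, bound the budget by $\tilde O(H^{3q+9}\mathfrak N)$. ∎

## D Proofs for Polynomial-Time Learners

Symbols introduced in this appendix are local to it. Limits are taken as $\kappa\to\infty$, and constants may depend on $p,\gamma,\iota$. As usual, we ignore the rounding of real numbers to polynomially many bits.

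Fix a small constant $\zeta>0$, and set
$$c=4\varepsilon,\quad k=\lfloor\kappa^{1-\zeta}\rfloor,\quad d=\lceil k^{2+\zeta}\rceil,\quad\tau=k^{-1/2-\zeta},\quad\omega=(ck^{-1/2+2\zeta})^q,$$
$$L=\Big\lfloor\frac{\rho^2}{\kappa\varepsilon^2}\Big\rfloor,\qquad n_0=\lceil4C_0^2\kappa^{-\iota}\rceil,\qquad m=\lceil\log^2\kappa\rceil.$$
We reduce from the planted clique problem with
$$N=\lceil C_0^2\kappa^{-\iota/2}\rceil,\qquad k_1=\lceil4N/C_0\rceil,\qquad M=m^2d,\qquad k_2=m^2k.$$
These parameters satisfy the conditions of Conjecture 1. Let $\beta=k_1/N$, which lies in $[4/C_0,5/C_0]$ for large $\kappa$.

We have $n/L\le n_0/2$, $mn_0=o(N)$ and $n_0c^q=O(\kappa^{1+q/2-\iota})$. Since $q>2$, we can choose $\zeta$ small enough that
$$\beta+\omega=O(1/k),\qquad n_0\omega=o(k),\qquad n_0(c/k)^q=o(1).\tag{11}$$

Let $J=\lceil2/\zeta\rceil$. By Lagrange interpolation, there are constants $w_0,\dots,w_J$ such that $\sum_jw_jF(j)=F'(0)$ for every polynomial $F$ of degree at most $J$.

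For $S\subseteq[d]$, define a law $P_S$ of $(x,W)\in\{\pm1\}^d\times\mathbb R$ as the following mixture.

- **Ordinary sample, with probability $1-\omega$.** Draw a uniform row $g\in\{\pm1\}^d$. With probability $\beta$, *plant* it by setting its coordinates in $S$ to $+1$. Return $(yg,cy)$, where $y$ is a fair sign.
- **Outlier, with probability $\omega$.** Draw $j$ uniformly from $\{0,\dots,J\}$. Draw $x$ with independent coordinates, of mean $j\tau$ on $S$ and mean zero elsewhere. Return $x$ and $W=c(J+1)w_j/(\omega k\tau)$.

Write $Z=\sum_{i\in S}x_i$. Call $S$ *balanced* if $\big||S|-k\big|\le k^{1/2+\zeta}$.

**Lemma 5 (Exact realizability).** For each balanced $S$, there is a law $P_S'$ with the same $x$-marginal as $P_S$ under which
$$\mathbb E[W|x]=cZ/k,\qquad\mathbb E[|W|^{1+p}|x]\le1.$$
Uniformly in $S$, we have $\mathrm{TV}(P_S,P_S')=o(1/n_0)$. Given $S$, the law $P_S'$ can be sampled in polynomial time.

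*Proof.* We first describe how to correct a conditional mean. Fix $x$ and let $e=cZ/k-\mathbb E[W|x]$. Suppose that $|e|\le1/4$ and that the conditional $L^{1+p}$ norm of $W$ is at most $3/4$. With probability $|4e|^q$, independently of $W$, add $e/|4e|^q$ to $W$. The added variable has mean $e$ and $L^{1+p}$ norm at most $1/4$. The corrected reward therefore satisfies both requirements, at a total variation cost of $|4e|^q$. We now distinguish three cases.

*Case 1: $|Z|\le k^{(1+\zeta)/2}$.* Let $F_x(u)=\prod_{i\in S}(1+u\tau x_i)$. An outlier with index $j$ has density $F_x(j)$ relative to the uniform law. For complex $u$ with $|u|\le k^{\zeta/2}$,
$$|F_x(u)|^2\le\exp\big(2\tau|u||Z|+|S|\tau^2|u|^2\big)\le\exp(4).$$
By Cauchy's estimate, the coefficient of $u^l$ in $F_x$ is at most $\exp(2)\,k^{-l\zeta/2}$ in absolute value. On $[0,J]$, the polynomial $F_x$ is thus within $O(1/k)$ of its Taylor polynomial of degree $J$. Since $F_x'(0)=\tau Z$,
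$$\sum_jw_jF_x(j)=\tau Z+O(1/k).$$

Planted rows cannot produce this $x$, and unplanted ordinary samples have conditional mean zero. Using (11) and $k\tau\ge1$, we obtain
$$\mathbb E[W|x]=\frac{\frac c{k\tau}\sum_jw_jF_x(j)}{(1-\omega)(1-\beta)+\frac\omega{J+1}\sum_jF_x(j)}=\frac{cZ}k+O\Big(\frac ck\Big).$$
Similarly, since $\omega^p=(ck^{-1/2+2\zeta})^{1+p}$,
$$\mathbb E[|W|^{1+p}|x]\le c^{1+p}+O\Big(\omega\Big(\frac c{\omega k\tau}\Big)^{1+p}\Big)=c^{1+p}+O(k^{-\zeta(1+p)}).$$
As $c\le1/2$, the correction applies. Its cost is $O((c/k)^q)=o(1/n_0)$.

*Case 2: $|Z|=|S|$.* Planted rows contribute density $(1-\omega)\beta2^{|S|-1}$ at $x$. The other components contribute at most $1+(1+J\tau)^{|S|}$. Hence $W=c\,\mathrm{sgn}Z$ except with conditional probability $\exp(-\Omega(k))$.

Both $|W|$ and $1/c$ are polynomially bounded in $k$. So the conditional norm of $W$ is $c+o(1)$, and $|e|=O(ck^{-1/2+\zeta})$ because $S$ is balanced. This case has probability at most $2\beta$. The correction therefore costs $O(\beta\omega)$, which is $o(1/n_0)$ by (11).

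*Case 3: all other $x$.* Set $W=cZ/k$, which lies in $[-1,1]$. Planted rows never fall in this case. In every other component, $Z$ is a sum of at most $2k$ independent signs and has mean $o(\sqrt k)$. By Hoeffding's inequality, this case has probability $\exp(-\Omega(k^\zeta))=o(1/n_0)$.

Given $S$ and $x$, the conditional mean under $P_S$ is an explicit ratio of mixture densities. The corrections can therefore be computed in polynomial time. ∎

For unbalanced $S$, we put $P_S'=P_S$.

**Lemma 6 (Simulating outliers from one planted row).** There is a polynomial-time procedure, which is not given $S$, with the following property. Its input consists of $n_0$ independent rows, each planted with probability $\beta$, and one further independent planted row $h$. For every $S$, its output is within total variation $o(1)$ of $P_S^{\otimes n_0}$, uniformly in $S$.

*Proof.* Mark each position as an outlier with probability $\omega$. Produce the ordinary samples from the given rows. Draw the indices $j_1,\dots,j_{n'}$ of the outliers, which determine their rewards. By (11) and Markov's inequality, $n'\le k$ with probability $1-o(1)$, and we assume this from now on.

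We generate the outlier states one column at a time. Columns outside $S$ should be uniform on $\{\pm1\}^{n'}$. Columns in $S$ should have the law $\mathsf Q$ with density $\ell(u)=\prod_l(1+j_l\tau u_l)$ relative to the uniform law.

We have $\log\ell(u)\le\tau\sum_lj_lu_l$ and $\tau^2\sum_lj_l^2\le J^2k^{-2\zeta}$. Hoeffding's inequality under $\mathsf Q$ then gives
$$\xi:=1-\mathbb E_{\rm unif}\min\{\ell,2\}\le\mathsf Q(\ell>2)\le\exp(-\Omega(k^{2\zeta})).$$
Draw column $i$ from the density
$$\frac{\min\{\ell,2\}}{1-\xi}\quad\text{if }h_i=+1,\qquad\frac{2-\min\{\ell,2\}}{1+\xi}\quad\text{if }h_i=-1.$$
Rejection sampling from the uniform law does this with acceptance probability at least $1/3$. Stopping after $k$ attempts fails with probability at most $(2/3)^k$.

For $i\in S$ we have $h_i=1$, and the column is within total variation $\xi$ of $\mathsf Q$. For $i\notin S$ the sign $h_i$ is fair, so the column has density at least $1/(1+\xi)$ and is within $\xi$ of uniform. The columns are independent given $S$ and the indices. Summing the errors over the $d$ columns proves the lemma. ∎

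**Proof of Theorem 4.** Suppose that such a learner exists. We construct a test that contradicts Conjecture 1.

*Step 1: the MDP.* Let $S_1,\dots,S_L$ be balanced. Draw $i$ uniformly from $[L]$ and $(x,W)\sim P'_{S_i}$, and let the state be $s=(i,x)$. Put $\varphi(s)=e_i\otimes x/\sqrt d$. By Lemma 5, the mean of $W$ is linear in $\varphi$, with
$$\vartheta=\frac{c\sqrt d}k\sum_ie_i\otimes\mathbf 1_{S_i}.$$
Let $\lambda$ be the law of $(i,yg)$, where $i$ is uniform, $y$ is a fair sign and $g$ is planted on $S_i$.

For large $\kappa$, the three conditions of Lemma 4 hold:

- We have $\nu_0\ge(1-\omega)\beta\lambda\ge(2/C)\lambda$.
- We have $\lambda(\varphi\varphi^\top)\preceq\frac{2k}{Ld}I$. The unplanted ordinary samples give $\nu_0(\varphi\varphi^\top)\succeq\frac1{2Ld}I$. The ratio is $4k\le\kappa/2$.
- We have $\|\vartheta\|^2=O(L\varepsilon^2k^{1+\zeta})=o(\rho^2)$ and $\|r\|_\infty\le8\varepsilon=o(\rho)$.

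Under $\lambda$, the mean reward is $r(s)=cy|S_i|/k$. Hence $|r(s)|-ar(s)\ge2\varepsilon(1-ay)$. By Lemma 4, an action $a$ drawn from the learned policy at an independent state from $\lambda$ satisfies
$$\mathbb E[ay]\ge1/2.\tag{12}$$

*Step 2: one trial.* A trial receives $n_0$ training rows, a hint row $h$ and a probe row $g$, all of length $d$. It proceeds as follows.

1. Choose $I$ uniformly from $[L]$. For each $i\ne I$, draw $S_i$ by including each coordinate independently with probability $k/d$.
2. Apply Lemma 6 to the training rows and the hint.
3. Generate $n$ pairs with independent uniform indices $i$. For $i\ne I$, sample from $P'_{S_i}$. For $i=I$, use the next output of item 2.
4. Run the learner on the simulated MDP. Draw a fair sign $y$, draw an action $a$ from the learned policy at $(I,yg)$, and return the score $ay$.

If the outputs of item 2 run out, or if the learner fails to return an action within its time bound, the trial returns a fair sign.

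Suppose that the input is generated from a set $S_I$ with the same law as the other sets. That is, the training rows are planted independently with probability $\beta$, and $h$ and $g$ are planted. By Chernoff bounds, with probability $1-o(1)$ all $L$ sets are balanced and the index $I$ occurs at most $n_0$ times.

By Lemmas 5 and 6, replacing the outputs of item 2 with exact samples from $P'_{S_I}$ changes the law of the score by $o(1)$. After this replacement, and given $S_1,\dots,S_L$, the index $I$ is uniform and independent of the training pairs. Thus $(I,yg)$ is an independent draw from $\lambda$. By (12), the expected score is at least $1/2-o(1)$.

*Step 3: the test.* Split the first $mn_0$ rows of the input matrix into $m$ equal groups, and do the same with the first $md$ columns. For every ordered pair of distinct remaining rows, run $m$ trials with independent randomness. Trial $l$ uses row group $l$ for training and the chosen pair as hint and probe, all restricted to column group $l$. Declare "planted" if some pair has total score at least $m/4$. This takes polynomial time.

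*Step 4: the null case.* The probe row is uniform and independent of the other rows. In each trial, $yg$ is therefore independent of $y$, so the $m$ scores of a pair are independent fair signs. By Hoeffding's inequality and a union bound, the test errs with probability at most $N^2\exp(-m/32)=o(1)$.

*Step 5: the planted case.* The first $mn_0$ rows contain $o(k_1)$ planted rows in expectation. With probability $1-o(1)$, at least two planted rows therefore remain. Consider the pair formed by the first two of them.

By [26, Theorem 4], drawing $t$ of $N'$ binary items with and without replacement gives laws within total variation $4t/N'$. We have $mn_0=o(N)$ and $md=o(M)$. At a cost of $o(1)$, we may thus assume that the training rows and the columns are planted independently, with probabilities $\beta$ and $k/d$ respectively.

The $m$ trials of the chosen pair are then independent, and each has the input distribution of Step 2. By Hoeffding's inequality, their total score is at least $m/4$ with probability $1-o(1)$.

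Both error probabilities vanish, which contradicts Conjecture 1. ∎
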